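\documentclass{article}
\usepackage[vmargin=20mm,hmargin=35mm]{geometry}
\usepackage{amssymb,amsmath,amsthm,bm}
\usepackage{enumitem}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem*{restated}{Theorem}

\def\RR{\mathbb{R}}
\def\vb{\bm{b}} \def\vp{\bm{p}} \def\vr{\bm{r}} \def\vu{\bm{u}}
\def\vv{\bm{v}} \def\vw{\bm{w}} \def\vx{\bm{x}} \def\vy{\bm{y}}
\def\vz{\bm{z}}
\def\Ab{\mathbf{A}} \def\Db{\mathbf{D}} \def\Hb{\mathbf{H}}
\def\Nb{\mathbf{N}} \def\Qb{\mathbf{Q}} \def\Zb{\mathbf{Z}}
\def\lmin{\lambda_{\min}} \def\lmax{\lambda_{\max}}

\title{Short Convergence Proofs for Gradient Descent with\\
Fletcher--Reeves Adaptive Momentum}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Fletcher--Reeves formula supplies gradient descent with a momentum
coefficient that needs no tuning. Wang and Ye gave two theorems for the
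resulting fixed step size method: the gradient norm contracts at each step
under a strong convexity assumption, and it obeys an accelerated bound on
quadratic functions. We give a short, self-contained proof of each. Both
proofs start from the classical expression of the search direction as a
positive combination of the gradients. The first theorem follows because each
term of this combination contributes with the correct sign, and the second
follows from one telescoping sum. We obtain the first theorem with its
original constants, while avoiding a symmetry assumption that is implicit in
its original proof. We obtain the second with a slightly smaller constant than
the original proof gives. That constant contains the step size as a factor,
which the original statement omits; an example shows that the factor is needed.
\end{abstract}

\section{Introduction}
Let $f:\RR^d\to\RR$ be a smooth function, such as the training loss of a
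machine learning model. A momentum method for the problem
\[
\min_{\vw\in\RR^d} f(\vw)
\]
forms its search direction by adding a multiple of the previous direction to
the current gradient. Wang and Ye \cite{WY} take this multiple from the
Fletcher--Reeves nonlinear conjugate gradient (NCG) method \cite{FR}, keep the
step size $\alpha$ fixed, and call the method FRGD.

Their main theory consists of two theorems. The first says that, for a small
enough $\alpha$, each of the first $K$ steps is taken along a descent direction
and contracts the gradient norm. Its proof uses a perturbation bound for
consecutive approximate Hessians, an induction on three inequalities at once,
and a further induction for the descent property. The second theorem bounds
the gradient norm for a quadratic $f$ by the conjugate gradient (CG) rate times
an amplification factor. Its proof converts the iteration into a tridiagonal
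matrix relation, invokes a theorem of Tong and Ye \cite{TY} on the finite
precision biconjugate gradient method, and estimates the inverse of the
tridiagonal matrix through its bidiagonal factors.

\subsection{Our Contributions}
We derive both theorems directly from the explicit formula \eqref{eq:sum} for
the search direction. The only outside results we use are the mean value
theorem, Schur triangularization, and two basic properties of Chebyshev
polynomials.
\begin{itemize}[leftmargin=*]
\item We prove \cite[Theorem 1]{WY} by a single induction, whose only
hypothesis is that the gradient norms have not increased so far. Hessians from
different steps are never compared. As a consequence, a smooth strongly convex
function does not need a Lipschitz Hessian (Corollary~\ref{cor}).

\item We prove \cite[Theorem 2]{WY} by a telescoping sum and the
Cauchy--Schwarz inequality. The tridiagonal matrix, its factorization, and the
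theorem from \cite{TY} are not needed.

\item We repair two points in \cite{WY}. The first proof there treats a
possibly nonsymmetric matrix as symmetric; we show that the theorem is true
regardless. The second statement omits a factor $\alpha$ that appears in its
proof, and it is false in general without this factor (Example~3.1).
\end{itemize}

\subsection{Related Works}
Descent and global convergence of the Fletcher--Reeves method with an inexact
line search are due to Al-Baali \cite{AlBaali}. Sun and Zhang \cite{SZ} replace
the line search by a step size formula, and Dai \cite{Dai} studies NCG with
constant step sizes. The theorems treated here come from \cite{WY}. Our
numbering and comments refer to that preprint; we have not compared the text of
the later journal article \cite{WYj}. A version of the quadratic bound also
appears in Hu et al.\ \cite[Theorem 1]{Hu}, again proved through \cite{TY} and
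stated without the factor $\alpha$. We know of no other proofs.

Several of our ingredients are borrowed. Formula \eqref{eq:sum} goes back to
Hestenes and Stiefel \cite{HS}. In the first proof, the bound on the length of
the search direction and the final expansion of a square are as in \cite{WY};
the simplification is the termwise sign argument between them. Measuring the
off-diagonal part of a Schur form in the Frobenius norm is a classical device
\cite{Henrici,Kahan}. In the second proof, the idea of comparing with a
polynomial residual through the pseudoinverse of the computed basis is that of
\cite{TY}. Writing such a residual as an affine combination of computed
residuals is familiar from minimum residual methods; see, e.g., \cite{FO}.

\subsection{Organization}
Section~\ref{sec:alg} recalls FRGD and the formula for its search direction.
Section~\ref{sec:theory} states and discusses the theorems, and
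Section~\ref{sec:conclusion} concludes. Appendix~\ref{sec:proofs} contains the
complete proofs.

\subsection{Notations}
Bold lower case letters are vectors and bold capitals are matrices. We write
$\|\cdot\|$ for the Euclidean norm and its induced matrix norm, and
$\|\cdot\|_F$ for the Frobenius norm. A matrix $\Zb$ with independent columns
has pseudoinverse $\Zb^+$ and condition number $\kappa(\Zb)=\|\Zb\|\|\Zb^+\|$.
The space of real polynomials of degree at most $n$ is $\mathcal P_n$, and
$\partial_i$ stands for $\partial/\partial w_i$.

\section{Algorithm: GD with Adaptive Momentum}\label{sec:alg}
Fix $\vw_0\in\RR^d$ and $\alpha>0$. With $\vr_n=\nabla f(\vw_n)$ and
$\vp_0=\vr_0$, FRGD is the iteration
\begin{equation}\label{eq:FRGD}
\vw_{n+1}=\vw_n-\alpha\vp_n,\qquad
\vp_{n+1}=\vr_{n+1}+\frac{\|\vr_{n+1}\|^2}{\|\vr_n\|^2}\,\vp_n .
\end{equation}
It stops when a gradient vanishes, so every assertion about $\vp_n$ presumes
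$\vr_n\ne\bm 0$. The second recurrence says that $\vp_n/\|\vr_n\|^2$ changes by
$\vr_{n+1}/\|\vr_{n+1}\|^2$ in one step. Hence
\begin{equation}\label{eq:sum}
\vp_n=\sum_{k=0}^{n}\frac{\|\vr_n\|^2}{\|\vr_k\|^2}\,\vr_k .
\end{equation}
All the coefficients are positive, and the coefficient of $\vr_n$ is $1$.

\section{Main Theory}\label{sec:theory}
Let $f$ be twice continuously differentiable. The mean value theorem, applied
to each $\partial_i f$, provides points $\vy_i=\vw_n+\xi_i(\vw_{n+1}-\vw_n)$
with $\xi_i\in[0,1]$ such that
\begin{equation}\label{eq:H}
\vr_{n+1}=\vr_n-\alpha\Hb_n\vp_n,\qquad
\Hb_n=\big[\partial_i\partial_j f(\vy_i)\big]_{i,j=1}^d .
\end{equation}
Any such choice of the points may be used below.

\begin{theorem}[{\cite[Theorem 1]{WY}}]\label{thm1}
Let every $\partial_i\partial_j f$ be Lipschitz with constant $C$, and let $K$
be a positive integer. Suppose that all eigenvalues of $\Hb_n$, $0\le n<K$, lie
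in $[\lmin,\lmax]$, where $\lmin>0$, and that
\begin{equation}\label{eq:step}
\alpha\le\frac{\lmin}{(\lmax^2+2Cd\|\vr_0\|)K^2}.
\end{equation}
Then the iterates of FRGD satisfy
\begin{equation}\label{eq:claim}
\begin{aligned}
\vp_n^T\vr_n&\ge\|\vr_n\|^2>0 &&(0\le n\le K),\\
\|\vr_n\|&\le\sqrt{1-\alpha\lmin}\,\|\vr_{n-1}\| &&(1\le n\le K).
\end{aligned}
\end{equation}
\end{theorem}

Nothing is lost by taking $K$ to be an integer: a real $K\ge1$ can be rounded
down, and $K<1$ leaves only the trivial case $n=0$.

The proof rests on one observation. Under \eqref{eq:step}, the gradient $\vr_n$
stays so close to every earlier gradient $\vr_k$ that $\vr_n^T\vr_k\ge0$ and
$\vr_n^T\Hb_n\vr_k\ge0$. By \eqref{eq:sum}, we may therefore discard the
momentum when we bound $\vr_n^T\vp_n$ and $\vr_n^T\Hb_n\vp_n$ from below.

The rows of $\Hb_n$ are evaluated at different points, so $\Hb_n$ need not be
symmetric. For instance, the function $w_1^3(1+w_2)$ on the segment from
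$(0,0)$ to $(1,0)$ gives $\xi_1=1/2$, $\xi_2=1/\sqrt3$, and off-diagonal
entries $3/4$ and $1$. The proof in \cite{WY} uses
$\vx^T\Hb_n\vx\ge\lmin\|\vx\|^2$ and $\|\Hb_n\|\le\lmax$, which the eigenvalues
of a nonsymmetric matrix do not guarantee. Lemma~\ref{lem} shows that these
inequalities hold up to an error that \eqref{eq:step} absorbs. This is our only
use of $C$. Under the usual assumptions for gradient descent the lemma is
unnecessary, and both $C$ and $d$ disappear.

\begin{corollary}\label{cor}
Let $f$ be twice continuously differentiable, and let all eigenvalues of
$\nabla^2f$ lie in $[\lmin,\lmax]$, $\lmin>0$, along the first $K$ steps of
FRGD. Then \eqref{eq:claim} holds whenever $\alpha\le\lmin/(\lmax^2K^2)$.
\end{corollary}

\subsection{Quadratic Functions}
For a quadratic objective there is a bound that holds for every step size.

\begin{theorem}[{\cite[Theorem 2]{WY}}, with the factor $\alpha$ restored]
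\label{thm2}
Apply FRGD to $f(\vw)=\frac12\vw^T\Ab\vw-\vb^T\vw$, where $\Ab$ is symmetric
positive definite with condition number $\kappa$. Let $n\ge1$ and
$\vz_k=\vr_k/\|\vr_k\|$, and suppose that $\Zb_{n+1}=[\vz_0,\dots,\vz_n]$ has
independent columns. Put
\[
\rho=\max_{0\le k<j\le n-1}\frac{\|\vr_j\|^2}{\|\vr_k\|^2},\qquad
K_n=\alpha n\Big(1+\frac{(n-1)\rho}{2}\Big)\|\Ab\|\,\kappa(\Zb_{n+1}),
\]
with $\rho=0$ if $n=1$. Then
\begin{equation}\label{eq:quad}
\|\vr_n\|\le(1+K_n)\min_{q\in\mathcal P_n,\ q(0)=1}\|q(\Ab)\vr_0\|
\le2(1+K_n)\left(\frac{\sqrt\kappa-1}{\sqrt\kappa+1}\right)^n\|\vr_0\|.
\end{equation}
\end{theorem}

As in \cite{WY}, the first inequality does not use definiteness. The proof in
\cite{WY} arrives at the constant
$\alpha n(1+n\rho/2)\|\Ab\|\kappa(\Zb_{n+1})$, which is at least our $K_n$. The
statement there prints this constant without the leading $\alpha$. Thus
Theorem~\ref{thm2} contains the bound proved in \cite{WY} for all $\alpha$, and
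the printed bound for all $\alpha\le1$. The printed bound does not hold for
unrestricted $\alpha$.

\medskip
\noindent{\sc Example 3.1:} Take $\Ab=\varepsilon\,\mathrm{diag}(1,2,3)$,
$\vb=-(1,1,1)^T$, $\vw_0=\bm0$, and $\alpha=1/\varepsilon$. For every
$\varepsilon>0$,
\[
\vr_0=(1,1,1)^T,\qquad \vr_1=(0,-1,-2)^T,\qquad \vr_2=-\tfrac13(5,7,3)^T .
\]
These vectors are independent, and $\kappa=3$, $\rho=5/3$, and $\kappa(\Zb_3)$
do not depend on $\varepsilon$. Without the factor $\alpha$, the constant for
$n=2$ tends to $0$ with $\varepsilon$. The bound would then give
$\|\vr_2\|\le2(2-\sqrt3)^2\sqrt3<1$, whereas $\|\vr_2\|>3$.

\section{Concluding Remarks}\label{sec:conclusion}
Both convergence theorems for FRGD follow quickly once the search direction is
written as the sum \eqref{eq:sum}. The first uses the signs of its
coefficients. The second uses that its coordinates in the basis
$\vz_0,\dots,\vz_n$ are proportional to $1/\|\vr_k\|$. Our arguments keep the
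two limitations of the original results: the step size in Theorem~\ref{thm1}
depends on $K$, and Theorem~\ref{thm2} gives no control of
$\kappa(\Zb_{n+1})$.

\appendix
\section{Proof of Main Theorems}\label{sec:proofs}
The following lemma deals with the asymmetry of $\Hb_n$. When $\Hb_n$ is
symmetric, its conclusion is immediate, even with $\delta=0$.

\begin{lemma}\label{lem}
Let every $\partial_i\partial_jf$ be Lipschitz with constant $C$, and let all
eigenvalues of $\Hb_n$ lie in $[\lmin,\lmax]$, $\lmin>0$. If
$\delta\ge\frac12Cd\,\alpha\|\vp_n\|$, then
\[
\vx^T\Hb_n\vx\ge(\lmin-\delta)\|\vx\|^2\ \text{ for all }\vx\in\RR^d,
\qquad \|\Hb_n\|\le\lmax+\delta .
\]
\end{lemma}
\begin{proof}
The real matrix $\Hb_n=[h_{ij}]$ has real eigenvalues. By Schur's theorem
\cite[Section 2.3]{HJ}, $\Hb_n=\Qb(\Db+\Nb)\Qb^T$, where $\Qb$ is real
orthogonal, $\Db$ is the diagonal matrix of eigenvalues, and $\Nb$ is strictly
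upper triangular. It suffices to show $\|\Nb\|_F\le\delta$. Since
$|h_{ij}-h_{ji}|\le C\|\vy_i-\vy_j\|=C\alpha\|\vp_n\|\,|\xi_i-\xi_j|$,
\[
\|\Nb\|_F^2=\|\Hb_n\|_F^2-\operatorname{tr}(\Hb_n^2)
=\sum_{i<j}(h_{ij}-h_{ji})^2
\le C^2\alpha^2\|\vp_n\|^2\sum_{i<j}(\xi_i-\xi_j)^2 .
\]
With $s=\sum_i\xi_i$, the last sum equals
$d\sum_i\xi_i^2-s^2\le ds-s^2\le d^2/4$.
\end{proof}

\begin{restated}[Theorem~\ref{thm1} restated]
If every $\partial_i\partial_jf$ is $C$-Lipschitz, the eigenvalues of
$\Hb_0,\dots,\Hb_{K-1}$ lie in $[\lmin,\lmax]\subset(0,\infty)$, and $\alpha$
satisfies \eqref{eq:step}, then \eqref{eq:claim} holds.
\end{restated}
\begin{proof}
Put $h=\alpha K^2$, $\delta=\frac12hCd\|\vr_0\|$, $\mu=\lmin-\delta$, and
$L=\lmax+\delta$. Condition \eqref{eq:step} reads $h\lmax^2\le\lmin-4\delta$.
It implies $h\lmax\le1$, and so $h\lmax L\le\lmin-3\delta$. This in turn
implies $hL\le1$, and so
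\begin{equation}\label{eq:const}
hL^2\le\lmin-2\delta=2\mu-\lmin\le\mu\le L .
\end{equation}

Let $0\le n\le K$, and assume inductively that
$\|\vr_0\|\ge\dots\ge\|\vr_n\|>0$. For $j\le\min(n,K-1)$, formula
\eqref{eq:sum} writes $\vp_j$ as a sum of at most $K$ vectors of norm at most
$\|\vr_j\|$. Thus $\|\vp_j\|\le K\|\vr_j\|$. In particular
$\alpha\|\vp_j\|\le h\|\vr_0\|$, so Lemma~\ref{lem} and \eqref{eq:H} give
\begin{equation}\label{eq:onestep}
\vx^T\Hb_j\vx\ge\mu\|\vx\|^2,\qquad \|\Hb_j\|\le L,\qquad
\|\vr_{j+1}-\vr_j\|\le\alpha KL\|\vr_j\| .
\end{equation}
Adding at most $K$ of these increments, we get
\begin{equation}\label{eq:close}
\|\vr_n-\vr_k\|\le hL\|\vr_k\|\le\frac{\mu}{L}\|\vr_k\|\qquad(0\le k\le n).
\end{equation}
Hence $\vr_n^T\vr_k\ge\|\vr_k\|^2-\|\vr_n-\vr_k\|\|\vr_k\|\ge0$. Keeping only
the term $k=n$ of \eqref{eq:sum} gives $\vr_n^T\vp_n\ge\|\vr_n\|^2$.

If $n<K$, then \eqref{eq:onestep} and \eqref{eq:close} also give
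\[
\vr_n^T\Hb_n\vr_k=\vr_k^T\Hb_n\vr_k+(\vr_n-\vr_k)^T\Hb_n\vr_k
\ge\mu\|\vr_k\|^2-L\|\vr_n-\vr_k\|\|\vr_k\|\ge0 .
\]
Keeping again only the term $k=n$, we obtain
$\vr_n^T\Hb_n\vp_n\ge\vr_n^T\Hb_n\vr_n\ge\mu\|\vr_n\|^2$. By \eqref{eq:H},
\eqref{eq:onestep}, and \eqref{eq:const},
\begin{align*}
\|\vr_{n+1}\|^2
&=\|\vr_n\|^2-2\alpha\,\vr_n^T\Hb_n\vp_n+\|\vr_{n+1}-\vr_n\|^2\\
&\le(1-2\alpha\mu+\alpha hL^2)\|\vr_n\|^2\le(1-\alpha\lmin)\|\vr_n\|^2 .
\end{align*}
This is the required contraction. Either $\vr_{n+1}=\bm0$ and the iteration
stops, or the induction hypothesis holds for $n+1$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
Replace $\Hb_n$ by $\int_0^1\nabla^2f(\vw_n-t\alpha\vp_n)\,dt$. This matrix
satisfies the recurrence in \eqref{eq:H}, and it is symmetric with eigenvalues
in $[\lmin,\lmax]$. The preceding proof therefore applies with $\delta=0$ and
without Lemma~\ref{lem}.
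\end{proof}

We turn to the quadratic case.

\begin{restated}[Theorem~\ref{thm2} restated]
If $f(\vw)=\frac12\vw^T\Ab\vw-\vb^T\vw$ with $\Ab$ symmetric positive definite,
$n\ge1$, and $\vr_0,\dots,\vr_n$ are linearly independent, then
\eqref{eq:quad} holds.
\end{restated}
\begin{proof}
Here $\vr_{j+1}=\vr_j-\alpha\Ab\vp_j$. Together with \eqref{eq:sum}, this shows
that $\vr_k=\phi_k(\Ab)\vr_0$ for some $\phi_k\in\mathcal P_k$ with
$\phi_k(0)=1$. Because $\vr_0,\dots,\vr_n$ are independent,
$\phi_0,\dots,\phi_n$ form a basis of $\mathcal P_n$. Given
$q\in\mathcal P_n$ with $q(0)=1$, write $q=\sum_kc_k\phi_k$ and
$\vv=q(\Ab)\vr_0$. Then $\sum_kc_k=1$ and $\vv=\sum_kc_k\vr_k$. Telescoping
each difference $\vr_k-\vr_n$ gives
\begin{equation}\label{eq:tel}
\vv-\vr_n=\sum_{k=0}^nc_k(\vr_k-\vr_n)
=\alpha\Ab\sum_{j=0}^{n-1}(c_0+\dots+c_j)\,\vp_j .
\end{equation}
Let $\Zb=\Zb_{n+1}$ and
$\vu_j=(\|\vr_0\|^{-1},\dots,\|\vr_j\|^{-1},0,\dots,0)^T\in\RR^{n+1}$. The
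entries of $\Zb^+\vv$ are $c_k\|\vr_k\|$. This fact, formula \eqref{eq:sum},
and the definition of $\rho$ give, for $j\le n-1$,
\[
c_0+\dots+c_j=\vu_j^T\Zb^+\vv,\qquad
\vp_j=\|\vr_j\|^2\,\Zb\vu_j,\qquad
\|\vr_j\|^2\|\vu_j\|^2\le1+j\rho .
\]
So $(c_0+\dots+c_j)\vp_j$ has norm at most $(1+j\rho)\kappa(\Zb)\|\vv\|$, and
\eqref{eq:tel} yields
\[
\|\vv-\vr_n\|\le\alpha\|\Ab\|\kappa(\Zb)\|\vv\|\sum_{j=0}^{n-1}(1+j\rho)
=K_n\|\vv\| .
\]
This proves the first inequality of \eqref{eq:quad}.

The second is the standard Chebyshev estimate. Let $a$ and $b$ be the smallest
and largest eigenvalues of $\Ab$. They differ, since $\vr_1$ is not parallel to
$\vr_0$. With $\theta=(\sqrt\kappa-1)/(\sqrt\kappa+1)$ we have
$\frac{b+a}{b-a}=\frac12(\theta+\theta^{-1})$. The Chebyshev polynomial $T_n$
satisfies $|T_n|\le1$ on $[-1,1]$ and
$T_n\big(\frac12(\theta+\theta^{-1})\big)=\frac12(\theta^n+\theta^{-n})$.
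Therefore
$q(t)=T_n\big(\frac{b+a-2t}{b-a}\big)\big/T_n\big(\frac{b+a}{b-a}\big)$ has
$q(0)=1$ and $\|q(\Ab)\|\le2\theta^n$.
\end{proof}

\end{document}
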